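# The optimal rate of convergence to the Gumbel law for projection estimates of Lévy densities and for Gaussian maxima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal deviation of a projection estimate of a Lévy density is known to approach the Gumbel law at a logarithmic rate, as does the maximum of a normal sample. We show that the logarithm is not forced by the Gaussian tails. If the $m$ cells of the estimate have suitably chosen unequal lengths, the same statistic converges to the same law at a polynomial rate. We also determine the best possible rate. It is $m^{-\gamma^*+o(1)}$, where
$$\gamma^*=\frac13\Big(\int_0^{\pi/2}\sqrt{25-16\sin^2\varphi}\,d\varphi-4\Big)=0.7939\ldots$$
This exponent is attained by the trigonometric, Legendre and Haar bases, and no basis does better. It is also the optimal exponent for the maximum of $m$ independent centred normal variables with arbitrary variances. More generally, we find the optimal exponent for every bound on the ratio of the cell lengths. It increases until this ratio reaches 4 and is constant afterwards.

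## 1. Introduction

Let $X$ be a real Lévy process whose Lévy measure $\nu$ has a density $s$. The process is observed at times $0,\Delta,\dots,n\Delta$, where $\Delta\to0$ and $T=n\Delta\to\infty$. A projection estimate $\hat s_n$ of $s$ on a window $D$ is obtained by cutting $D$ into $m$ cells and using the same finite orthonormal system on each cell. Confidence bands and goodness-of-fit tests require the distribution of the maximal deviation
$$\mathscr D_n=\sup_{x\in D}\frac{|\hat s_n(x)-s(x)|}{\sqrt{s(x)}}.$$

Figueroa-López [5] proved that, for piecewise constant and piecewise linear estimates, the limit is the Gumbel law $\Lambda(x)=\exp(-e^{-x})$. Konakov and Panov [12], whose paper is our starting point, treated the trigonometric, Legendre and Haar bases. They found error terms of logarithmic order. In the trigonometric case they obtained polynomial accuracy by replacing $\Lambda$ with a sequence of accompanying laws.

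Logarithmic rates are commonly regarded as an unavoidable feature of Gaussian extremes. Hall [7] showed that, for the maximum of $m$ independent standard normal variables, the best normalization leaves an error of exact order $1/\log m$. Logarithmic rates were later found for stationary normal sequences (Rootzén [15]) and for kernel estimates (Konakov and Piterbarg [14], Hall [8]). The usual remedies give up the limit law. They include penultimate approximations (Cohen [4]), accompanying laws ([12], [14], and Konakov, Panov and Piterbarg [13]) and the bootstrap ([8], Chernozhukov, Chetverikov and Kato [3]).

We ask how accurate the Gumbel approximation itself can be. In [5], [12] and [13] all cells have the same length, but the partition is chosen by the statistician. Optimizing over it leads to a basic question: how close to a Gumbel law can the maximum of $m$ independent centred Gaussian variables be?

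We prove that the answer is $m^{-\gamma^*+o(1)}$, both for Gaussian maxima and for the maximal deviation. We are not aware of an earlier polynomial rate in either problem. The optimal rate needs only cells whose lengths differ by a factor of at most 4.

Three known ideas enter the proof. The exponential law is a scale mixture of half-normal laws (Andrews and Mallows [1]), which explains why polynomial rates are possible. The exact exponent comes from an equilibrium problem with an external field, as in the theory of rational approximation (Gonchar and Rakhmanov [6], Saff and Totik [16]). Finally, we pass from a mixing measure to $m$ points of equal weight by adapting the topological argument of Bondarenko, Radchenko and Viazovska [2] for spherical designs.

Section 2 describes the estimates, and Section 3 states the results. Sections 4 and 5 prepare the tools. The lower bound is proved in Section 6 and the upper bound in Section 7. Section 8 is a discussion. The statistical reduction and an explicit example are proved in the Appendix.

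## 2. Set-up

**Partitions and basis functions.** Let $D=[x_0,x_m)$ be a fixed bounded interval with $x_0>0$. It is divided into cells $I_p=[x_{p-1},x_p)$ of lengths $\delta_p$, $p=1,\dots,m$. The *mesh ratio* of the partition is $\max_p\delta_p/\min_p\delta_p$. A *basis* is a fixed orthonormal system $\psi_0,\dots,\psi_J$ of functions of bounded variation on $[0,1)$. We put
$$\varphi_{j,p}(x)=\delta_p^{-1/2}\,\psi_j\big((x-x_{p-1})/\delta_p\big)\,\mathbf 1\{x\in I_p\}.$$

**Projection estimates.** As in [5] and [12], let
$$\hat s_n=\sum_{p=1}^m\sum_{j=0}^J\hat\beta_{j,p}\,\varphi_{j,p},\qquad \hat\beta_{j,p}=\frac1T\sum_{i=1}^n\varphi_{j,p}\big(X_{i\Delta}-X_{(i-1)\Delta}\big).$$
The random part of $\mathscr D_n$ is
$$\mathscr Z_n=\sup_{x\in D}\frac{|\hat s_n(x)-\mathbb E\hat s_n(x)|}{\sqrt{s(x)}}.$$
We assume throughout that $T=n^\varkappa$ with $0<\varkappa<1$, and that $s$ is Lipschitz and bounded away from zero on $D$. We also assume the small-time property used in [5] and [12]: for some $q$ and all small $\Delta$,
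$$\sup_{x\in \overline D}\big|\Delta^{-1}\mathbb P\{X_\Delta\ge x\}-\nu([x,\infty))\big|\le q\Delta.\tag{2.1}$$

**Cell maxima.** Let $Z$ be a standard normal vector in $\mathbb R^d$. A *cell maximum* is a random variable
$$\zeta=\sup_{\alpha\in\mathcal A}\langle\alpha,Z\rangle,\qquad\text{where }\mathcal A\subset\mathbb R^d,\quad\sup_{\alpha\in\mathcal A}|\alpha|=1.$$
A standard normal variable is an example. The cell maximum of a basis is
$$\zeta=\bar\sigma^{-1}\sup_x\Big|\sum_{j=0}^JZ_j\psi_j(x)\Big|,\qquad\bar\sigma^2=\sup_x\sum_{j=0}^J\psi_j^2(x).$$
Write $\chi_k$ for the length of a standard normal vector in $\mathbb R^k$. We call $\zeta$, and the corresponding basis, *regular* if there are $k\in\{1,2\}$, $c_0>0$ and $\theta\in(0,1]$ such that
$$\mathbb P\{\zeta>u\}=c_0\,\mathbb P\{\chi_k>u\}+O\big(e^{-(1+\theta)u^2/2}\big),\qquad u\to\infty.\tag{2.2}$$
A standard normal variable is regular. So are the three bases of [12], as we check in Section 4.1.

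## 3. Main results

The distance from a random variable $\xi$ to the Gumbel type is
$$\mathfrak d(\xi)=\inf_{A>0,\;B\in\mathbb R}\ \sup_{x\in\mathbb R}\big|\mathbb P\{\xi\le B+Ax\}-\Lambda(x)\big|.$$
Below, $\zeta_1,\zeta_2,\dots$ are independent copies of $\zeta$. We begin with the reduction to Gaussian variables, which adapts Proposition 3.1 of [12] to unequal cells.

**Proposition 3.1.** *Fix a basis and $R<\infty$. Suppose that $\eta_n=m^{-1}+(m/T)^{1/2}+m\Delta\to0$. Then, uniformly over partitions with mesh ratio at most $R$,*
$$\sup_u\Big|\mathbb P\big\{\sqrt T\,\mathscr Z_n\le u\big\}-\mathbb P\big\{\bar\sigma\max_{p\le m}\delta_p^{-1/2}\zeta_p\le u\big\}\Big|\le C\eta_n\log^2n.$$
*For the Legendre basis with $J\ge1$ and $s\in C^2(\overline D)$, the same holds for $\mathscr D_n$ after adding $(T/m)^{1/2}(m^{-2}+m\Delta)$ to $\eta_n$.*

The proof is in Appendix A.1. The proposition leads to the extremal quantity
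$$\varepsilon_m(\zeta,R)=\inf\Big\{\mathfrak d\big(\max_{p\le m}\sigma_p\zeta_p\big):\ \sigma_p>0,\ \ \max_p\sigma_p^2\le R\min_p\sigma_p^2\Big\},\qquad1\le R\le\infty.$$
For $t>0$ and $\tau\ge1$ define
$$\ell(t)=1-\frac1{2t},\qquad\mathcal E(\tau)=\int_0^{\pi/2}\sqrt{\tfrac14(\tau+\tau^{-1})^2-\sin^2\varphi}\;d\varphi-1,\qquad\gamma(\tau)=\frac{\mathcal E(\tau)}{\ell(\tau)}.$$
Then $\gamma(1)=0$ and $\gamma(2)=\gamma^*$. The function $\gamma$ is strictly increasing. Indeed, with $w=(\tau-\tau^{-1})/2$ the integrand equals $\sqrt{w^2+\cos^2\varphi}$. So $\mathcal E$ is convex in $w$ and vanishes at $w=0$, which makes $\mathcal E/w$ increasing. The factor $w/\ell(\tau)=(\tau^2-1)/(2\tau-1)$ is strictly increasing too.

**Theorem 3.2.** *Let $1\le R\le\infty$ and $\tau_R=\min(\sqrt R,2)$. As $m\to\infty$, the following statements hold.*

*(i) For every cell maximum, $\varepsilon_m(\zeta,R)\ge m^{-\gamma(\tau_R)-o(1)}$.*

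*(ii) For every regular cell maximum,*
$$\boxed{\ \varepsilon_m(\zeta,R)=m^{-\gamma(\tau_R)+o(1)}.\ }$$

Part (i) is proved in Section 6, and the matching upper bound in Section 7. The simplest case should be compared with Hall's rate $1/\log m$ for equal variances.

**Corollary 3.3.** *For independent standard normal variables $Z_1,Z_2,\dots$,*
$$\inf_{\sigma_1,\dots,\sigma_m>0}\mathfrak d\big(\max_{p\le m}\sigma_pZ_p\big)=m^{-\gamma^*+o(1)}.$$
*The same is true for $\max_p\sigma_p|Z_p|$.*

We now return to Lévy densities.

**Theorem 3.4.** *Fix $1\le R<\infty$. Suppose that $m\ge n^c$ for some $c>0$, that $m^3\le T$, and that $m^2\Delta\le1$. For a regular basis, and in particular for the trigonometric, Legendre and Haar bases,*
$$\boxed{\ \inf\mathfrak d(\mathscr Z_n)=m^{-\gamma(\tau_R)+o(1)},\ }$$
*where the infimum is over partitions into $m$ cells with mesh ratio at most $R$. The rate is attained by partitions and normalizing constants that do not depend on the Lévy process. The lower bound holds for every basis.*

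*For the Legendre basis with $J\ge1$, the same statement holds for the full deviation $\mathscr D_n$, provided that $s\in C^2(\overline D)$, $\varkappa\le1/2$ and $m=\lfloor T^{1/3}\rfloor$.*

*Proof.* In both cases the error in Proposition 3.1 is $m^{-1+o(1)}$. The functional $\mathfrak d$ is scale invariant and 1-Lipschitz for the Kolmogorov distance. Partitions correspond to arrays $(\sigma_p)$, up to a common factor, through $\delta_p\propto\sigma_p^{-2}$. Since $\gamma(\tau_R)\le\gamma^*<1$, the claim follows from Theorem 3.2. ∎

The optimal partitions come from a fixed point argument. A smaller exponent is achieved by an explicit formula, as shown in Appendix A.2.

**Example 3.5.** Let $\sigma_p^2=2\log(m^{4/3}/p)$ for $p=1,\dots,m$. Then
$$\sup_x\Big|\mathbb P\Big\{\max_{p\le m}\sigma_p|Z_p|\le\tfrac43\log m+x\Big\}-\Lambda(x)\Big|=O\big(m^{-1/3}\log^2m\big).$$
This corresponds to a histogram with cell lengths proportional to $1/\log(m^{4/3}/p)$.

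## 4. The distribution of a cell maximum

We write $\zeta=|Z|\,\varrho(Z/|Z|)$, where $\varrho(e)=\sup_{\alpha\in\mathcal A}\langle\alpha,e\rangle\le1$ on the unit sphere.

### 4.1. Trigonometric basis, Legendre polynomials and wavelets

Put $\alpha(x)=\bar\sigma^{-1}(\psi_0(x),\dots,\psi_J(x))$. For the histogram we have $\zeta=|Z_0|$, so assume $J\ge1$.

*Trigonometric basis.* Here $\alpha$ is a smooth simple closed curve on the unit sphere. It is disjoint from $-\alpha$, because its first coordinate is positive. Let $\pi c_0$ be its length, and let $e$ be uniform on the sphere. Hotelling's tube formula [9] gives a number $w_0<1$ such that, for $w_0\le w\le1$,
$$\mathbb P\{\varrho(e)>w\}=c_0(1-w^2)^{(J-1)/2}=c_0\,\mathbb P\big\{(e_1^2+e_2^2)^{1/2}>w\big\}.$$
Conditioning on $|Z|$, we obtain $\mathbb P\{\zeta>u\}=c_0\mathbb P\{\chi_2>u\}+O(\mathbb P\{|Z|>u/w_0\})$. This is (2.2) with $k=2$. Since the curve is closed, the boundary term $1-\Phi(u)$ written in Section 4.3 of [12] does not occur.

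*Legendre polynomials.* Here $|\alpha(x)|=1$ only at $x=0$ and $x=1$. The derivative of $|\alpha|^2$ is nonzero at these points, and $\alpha(0)\ne\pm\alpha(1)$. If $e$ is close to $\pm\alpha(0)$ or $\pm\alpha(1)$, then $|\langle\alpha(x),e\rangle|$ is maximal at the corresponding endpoint. For all other $e$ we have $\varrho(e)\le w_0<1$. Thus $\zeta=\max(|\langle\alpha(0),Z\rangle|,|\langle\alpha(1),Z\rangle|)$ whenever $\zeta>w_0|Z|$. This gives (2.2) with $k=1$ and $c_0=2$, an expansion obtained by another method in [13, Section 2.2].

*Haar wavelets.* Here $\zeta=\max(|Z_0+Z_1|,|Z_0-Z_1|)/\sqrt2$. So (2.2) holds with $k=1$ and $c_0=2$.

### 4.2. A Laplace representation

Put $g(v)=\mathbb P\{\zeta>\sqrt{2v}\}$ for $v>0$. In the regular case also put $g_0(v)=c_0\mathbb P\{\chi_k>\sqrt{2v}\}$. After adding an unused coordinate if necessary, we may assume that $d=2a$ is even. Clearly
$$1-\Phi(\sqrt{2v})\le g(v)\le C(1+v)^ae^{-v}.\tag{4.1}$$

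**Lemma 4.1.** *(i) There is a function $\lambda$ such that*
$$g(v)=v^a\int_1^\infty e^{-wv}\lambda(w)\,dw,\tag{4.2}$$
*with $0\le\lambda(w)\le w^{a-1}$ on $[1,\infty)$ and $\lambda(w)\ge c(w-1)^a$ on $[1,2]$. Consequently $g(v)^j=v^{aj}\int_j^\infty e^{-wv}\lambda^{*j}(w)\,dw$, where $\lambda^{*j}$ has polynomial growth.*

*(ii) If $\zeta$ is regular, then*
$$\Big(g+\frac{g^2}2+\frac{g^3}3\Big)(v)-g_0(v)=\sum_iv^{i+k/2}\int_{1+\theta}^\infty e^{-wv}\lambda_i(w)\,dw.\tag{4.3}$$
*The sum runs over finitely many integers $i\ge0$, and the functions $\lambda_i$ have polynomial growth.*

*(iii) For any $\sigma_p>0$, the density of $M=\max_{p\le m}\sigma_p\zeta_p$ at $u>0$ is at most $C\log(2m)/u$, where $C$ depends only on $\zeta$.*

For a density bound of this kind for general Gaussian vectors, see Vijaykumar [17].

*Proof.* (i) Let $\Xi=\varrho(Z/|Z|)_+^{-2}\in[1,\infty]$. The variable $|Z|^2/2$ is independent of $\Xi$ and has the gamma law of shape $a$. Hence (4.2) holds with $\lambda(w)=w^{a-1}\mathbb P\{\Xi\le w\}/(a-1)!$. The closure of $\mathcal A$ contains a unit vector, so $\{\Xi\le w\}$ contains a spherical cap of angular radius $\arccos w^{-1/2}$. This gives the lower bound on $\lambda$.

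(ii) Applying (i) also to $\chi_k$, we get $g-g_0=v^a\int_1^\infty e^{-wv}\tilde\lambda(w)\,dw$ with $\tilde\lambda$ of polynomial growth. Consider the entire function
$$v\mapsto e^{(1+\theta)v}\int_1^{1+\theta}e^{-wv}\tilde\lambda(w)\,dw.$$
It has exponential type and is bounded for $\operatorname{Re}v\le0$. By (2.2) it is bounded on the positive axis. By the Phragmén–Lindelöf theorem in the two remaining quadrants it is bounded, hence constant. It tends to zero as $v\to-\infty$, so $\tilde\lambda=0$ almost everywhere on $[1,1+\theta]$.

Together with (i), this represents the left side of (4.3) in the stated form, but with positive integer powers of $v$. This settles the case $k=2$. For $k=1$, multiply by $1=v^{1/2}\int_0^\infty e^{-wv}(\pi w)^{-1/2}dw$. Convolution with $w^{-1/2}$ preserves polynomial growth and support in $[1+\theta,\infty)$.

(iii) Since $g'\le0$, formulas (4.1) and (4.2) give
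$$v|g'(v)|\le2vg(v)+v^{a+1}\int_2^\infty w^ae^{-wv}dw\le C(1+v)g(v).$$
Put $v_p=u^2/(2\sigma_p^2)$. The density of $M$ at $u$, multiplied by $u$, equals
$$\sum_p2v_p|g'(v_p)|\prod_{p'\ne p}\big(1-g(v_{p'})\big).$$
We have $\sum_pg(v_p)\prod_{p'\ne p}(1-g(v_{p'}))\le1$. Hence the terms with $v_p\le2\log(2m)$ contribute at most $C\log(2m)$. By (4.1), each other term is at most $C/m$. ∎

### 4.3. A change of variables

After dividing all $\sigma_p$ by the scale constant $A$, we are concerned with the inequality
$$\sup_x\big|\mathbb P\{M\le b+x\}-\Lambda(x)\big|\le\varepsilon,\qquad M=\max_{p\le m}\sigma_p\zeta_p.\tag{4.4}$$
For $b>0$ and $u>0$, put $t_p=b/\sigma_p^2$ and $v=u^2/(2b)$. Then
$$-\log\mathbb P\{M\le u\}=\sum_{p=1}^m\sum_{j\ge1}\frac{g(t_pv)^j}j,\qquad-\log\Lambda(u-b)=H(v):=e^{b-\sqrt{2bv}}.\tag{4.5}$$
The numbers $t_p$ are proportional to the cell lengths. The two expressions in (4.5) are linked by the classical identity
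$$\mathbb P\{\chi_1\chi_2>u\}=\mathbb E\,e^{-u^2/(2\chi_1^2)}=e^{-u},\qquad u>0,\tag{4.6}$$
for independent $\chi_1$ and $\chi_2$.

From now on $b$ is large. The positive constants $c,C$ do not depend on $b$, on $m$ or on the points $t_p$. The notation $F\lesssim G$ means $F\le b^CG$.

## 5. An equilibrium problem

Fix $\tau>1$ and put $S=[1/\tau,\tau]$. Define a measure on $S$, and its Green potential in the half-plane $\operatorname{Re}z\ge0$, by
$$\omega(dw)=\frac{\sqrt{(\tau^2-w^2)(w^2-\tau^{-2})}}{2\pi w^2}\,dw,\qquad U(z)=\int_S\log\Big|\frac{z+w}{z-w}\Big|\,\omega(dw).$$
The function $U$ is continuous, nonnegative and harmonic off $S$. It vanishes on the imaginary axis and at infinity. Write $\mathcal E=\mathcal E(\tau)$ and
$$W(t)=U(t)+t/2-\mathcal E,\qquad t>0.$$

**Lemma 5.1.** *The function $U$ is Lipschitz. We have $W=\ell$ on $S$ and $W>\ell$ on $(0,\infty)\setminus S$. Moreover, $W'\ge1/(2\tau^2)$ on $(0,\infty)$.*

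*Proof.* Let $r(z)=\sqrt{(z^2-\tau^2)(z^2-\tau^{-2})}$ be the branch that is analytic off $\pm S$ and satisfies $r(z)\sim z^2$ at infinity. It is positive on $(\tau,\infty)$ and negative on $[0,1/\tau)$, with $r(0)=-1$. Its boundary values on $S$ are imaginary. We have
$$\int_S\frac{2w\,\omega(dw)}{z^2-w^2}=\frac{z^2-1-r(z)}{2z^2}.$$
Indeed, the right side is analytic off $\pm S$, bounded, and zero at infinity, and the two sides have the same jump across $\pm S$. It follows that $\nabla U$ is bounded and that
$$W'(t)=\frac{1+\operatorname{Re}r(t)}{2t^2}=\ell'(t)+\frac{\operatorname{Re}r(t)}{2t^2}.$$
So $W-\ell$ decreases strictly on $(0,1/\tau)$, is constant on $S$, and increases strictly on $(\tau,\infty)$.

To find the constant, note that $W-\ell=U+y-1-\mathcal E$, where $y=(t+t^{-1})/2$. Put $y_0=(\tau+\tau^{-1})/2$ and $F(y)=\sqrt{(y^2-y_0^2)/(y^2-1)}$. For $t>\tau$ we have $r(t)\,dt/(2t^2)=F(y)\,dy$. Since $U(\infty)=0$,
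$$(W-\ell)(\tau)=y_0+\int_{y_0}^\infty(1-F(y))\,dy-1-\mathcal E.$$
The function $F-1$ is analytic in the upper half-plane and is $O(|y|^{-2})$ at infinity. So its integral over the real line vanishes. On $(1,y_0)$ the function $F$ is imaginary, and on $(0,1)$ it is positive. Taking real parts gives
$$y_0+\int_{y_0}^\infty(1-F)\,dy=\int_0^1F\,dy=1+\mathcal E.$$
Thus $W=\ell$ on $S$.

The bound on $W'$ is immediate on $S$. For $t>\tau$ it follows from $r(t)\ge t^2-\tau^2$. For $t<1/\tau$ it follows from $U'(t)>0$. ∎

**Lemma 5.2.** *There is a product $\Pi$ of $O(b)$ factors of the form*
$$\frac{(z-w)^2+b^{-2}}{(z+w)^2+b^{-2}},\qquad w\in S,$$
*such that $\log\Pi(t)=-bU(t)+O(\log b)$ uniformly in $t>0$.*

*Proof.* Use the points $w$ of $S$ at which $\frac b2\,\omega([0,w])$ is a positive integer. Their counting function differs from $\frac b2\,\omega([0,w])$ by at most 1. As a function of $w\in S$, the logarithm of the factor at $z=t$ has supremum norm and total variation $O(\log b)$, uniformly in $t$. Hence $\log\Pi(t)$ is within $O(\log b)$ of the integral of this logarithm against $\frac b2\omega$.

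The density of $\omega$ is bounded, and $\int_{\mathbb R}\log(1+b^{-2}x^{-2})\,dx=2\pi/b$. So deleting the terms $b^{-2}$ changes the integral by $O(1)$. ∎

## 6. The lower bound

In this section $\zeta$ is an arbitrary cell maximum.

**Proposition 6.1.** *Consider a sequence of arrays satisfying (4.4), with $b\to\infty$ and $\varepsilon\le e^{-bE}$. Suppose that $E>\mathcal E(\tau)$ for some $\tau>1$. Then*
$$\tau\le2,\qquad\liminf\frac{\max_pt_p}{\min_pt_p}\ge\tau^2,\qquad\liminf\frac{\log m}b\ge\ell(\tau).$$

*Proof.* **1. Truncation.** Taking $x=bE$ in (4.4) gives $g(t_pb(1+E)^2/2)\le2e^{-bE}$ for every $p$. By (4.1), all $t_p$ exceed a constant $t_0>0$. Hence $g(t_pv)\le e^{-t_0b/4}$ for $v\ge b/2$.

In this range $H(v)\le1$, so the two expressions in (4.5) differ by $O(\varepsilon)$. In particular $\sum_pg(t_pv)\le2$. Choose an integer $j_0\ge4E/t_0$ and put $h=\sum_{j\le j_0}g^j/j$. Then
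$$\Big|\sum_ph(t_pv)-H(v)\Big|\le Ce^{-bE},\qquad v\ge b/2.\tag{6.1}$$

**2. Test functions.** Fix $\eta>0$ with $\eta\log2<E-\mathcal E$ and $\eta<t_0/(4\tau^2)$. Put $N=\lfloor\eta b\rfloor$, and let $L(t)$ be one of the functions
$$1,\qquad(1+t)^{-N},\qquad\big(t/(1+t)\big)^N.$$
The rational function $f(z)=(1+z)^{-a-2}\,\Pi(z)L(z)$ has all its poles in the left half-plane. On the imaginary axis, each factor of $\Pi L$ has modulus at most 1 and a bounded derivative. So $f$ and $f'$ have $L^2$ norms $O(b)$ there. By Plancherel's theorem and the Cauchy–Schwarz inequality, $f$ is the Laplace transform of a function with $L^1(0,\infty)$ norm $O(b)$. Therefore
$$y(t):=e^{-tb/2}f(t)=\int_{b/2}^\infty e^{-tv}\,\mu(dv)$$
for a signed measure $\mu$ of total variation $O(b)$.

By Lemma 5.2, uniformly in $t>0$,
$$y(t)=b^{O(1)}(1+t)^{-a-2}L(t)\,e^{-b(W(t)+\mathcal E)}.\tag{6.2}$$
Now let $t\ge t_0$. Lemma 5.1 and the choice of $\eta$ give $y(tw)\lesssim y(t)e^{-cbt(w-1)}$ for $w\ge1$. They also give $y(t)\lesssim y(tw)$ for $1\le w\le1+1/(bt)$. On the disc $|z-t|\le b^{-2}$ we have $|y'/y|\le Cb^2$. So Cauchy's estimates give $|y^{(i)}(t)|\lesssim y(t)$ for each fixed $i$.

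**3. The contribution of one cell.** By Lemma 4.1(i),
$$Y(t):=\int v^{-a}h(tv)\,\mu(dv)=\sum_{j\le j_0}\frac{(-1)^{a(j-1)}t^{aj}}j\int_j^\infty y^{(a(j-1))}(tw)\,\lambda^{*j}(w)\,dw.$$
The term $j=1$ is positive. By Step 2 and the bounds on $\lambda$, it lies between $(bt)^{-C}y(t)$ and $(bt)^Cy(t)$. The other terms have modulus at most $(bt)^Ce^{-cbt}y(t)$. Thus, uniformly in $t\ge t_0$,
$$Y(t)=(bt)^{O(1)}L(t)\,e^{-b(W(t)+\mathcal E)}>0.\tag{6.3}$$

**4. Two inequalities.** By (4.6), $H$ is the Laplace transform of $e^b$ times the density of $b/\chi_1^2$. This function equals $(b/2\pi)^{1/2}t^{-3/2}e^{b\ell(t)}$. Let $P$ be its $a$-fold primitive from 0, so that $v^{-a}H(v)$ is the Laplace transform of $P$. We have $P(t)\le t^{a-1}e^{b\ell(t)}$ for all $t$, and $e^{b\ell(t)}\lesssim P(t)$ on $S$.

Integrating (6.1) against $v^{-a}\mu(dv)$ yields
$$\sum_pY(t_p)=\int_0^\infty y(t)P(t)\,dt+O(be^{-bE}).$$
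For $L=1$ the integral is $\lesssim e^{-b\mathcal E}$, by (6.2) and the inequality $W\ge\ell$. For each of the three functions $L$ it is at least $b^{-C}e^{-b\mathcal E}\max_SL$. To see this, integrate over a subinterval of $S$ of length $1/b$ at the appropriate endpoint. The error term is negligible, because $\max_SL\ge2^{-N}$. By (6.3) we conclude that
$$\sum_p(bt_p)^{-C}e^{-bW(t_p)}\le b^C,\tag{6.4}$$
$$\sum_p(bt_p)^CL(t_p)\,e^{-bW(t_p)}\ge b^{-C}\max_SL.\tag{6.5}$$

**5. The shortest cell.** Take $L=(1+t)^{-N}$. By (6.4) and (6.5),
$$\max_p\,(bt_p)^{2C}(1+t_p)^{-N}\ge b^{-2C}(1+1/\tau)^{-N}.$$
Hence $\min_pt_p\le1/\tau+o(1)$. Keeping only the corresponding term in (6.4), we get $W(\min_pt_p)\ge-o(1)$. Since $W$ is increasing, $0\le W(1/\tau)=1-\tau/2$. Thus $\tau\le2$.

**6. The longest cells.** Take $L=(t/(1+t))^N$ and fix $\tau'\in(1,\tau)$. By (6.4), the terms of (6.5) with $t_p\le\tau'$ have a sum $\lesssim L(\tau')$. This is exponentially smaller than $L(\tau)$. So the terms with $t_p>\tau'$ have a sum of at least $b^{-C}2^{-N}$, and in particular such terms exist.

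Each of these terms is $\lesssim e^{-bW(\tau')}=e^{-b\ell(\tau')}$. Hence
$$\max_pt_p>\tau',\qquad b^{-1}\log m\ge\ell(\tau')-\eta\log2-o(1).$$
Let $\tau'\uparrow\tau$ and $\eta\downarrow0$, and combine with Step 5. ∎

**Proof of Theorem 3.2(i).** Suppose the claim fails. Then for some $\gamma'>\gamma(\tau_R)$ and infinitely many $m$, there is an admissible array satisfying (4.4) with $\varepsilon=m^{-\gamma'}$.

We first show that $b\to\infty$. Since $\mathbb P\{M\le0\}\le1/2$, we have $b\ge-1$ eventually. Suppose that $b$ is bounded along a subsequence. Then so is $\max_p\sigma_p$, because $\mathbb P\{M>u\}\ge1-\Phi(u/\max_p\sigma_p)$. By Gaussian concentration, the variables $M-b$ have uniformly sub-Gaussian tails. They therefore cannot converge to the Gumbel law.

Next, $\mathbb P\{b<M\le b+1\}$ is bounded away from zero, so $b\le C\log m$ by Lemma 4.1(iii). Along a subsequence, $\gamma'b^{-1}\log m$ thus converges to some $E_*\in(0,\infty]$.

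By Proposition 6.1, every $\tau>1$ with $\mathcal E(\tau)<E_*$ satisfies $\tau\le\tau_R$ and $E_*/\gamma'\ge\ell(\tau)$. The function $\mathcal E$ is an increasing homeomorphism of $(1,\infty)$ onto $(0,\infty)$. Hence $E_*=\mathcal E(\tau_*)$ for some $\tau_*\in(1,\tau_R]$, and $\gamma'\le\gamma(\tau_*)\le\gamma(\tau_R)$. This is a contradiction. ∎

## 7. Construction of the optimal partitions

We prove the upper bound in Theorem 3.2(ii). It is trivial for $R=1$. For $R>1$, fix $1<\tau<\tau_1<\tau_R$ and put $S_1=[1/\tau_1,\tau_1]\subset(1/2,2)$. The objects $S$, $U$, $W$ and $\mathcal E$ are those of Section 5 for this $\tau$. Note that $\mathcal E<\mathcal E(2)<3/4$. Put $h=g+g^2/2+g^3/3$.

### 7.1. The initial points

Define
$$\mathcal N(t)=c_0^{-1}e^b\,\mathbb P\{b/\chi_{3-k}^2\le t\}.$$
Its derivative is a constant multiple of $(b/t)^{(3-k)/2}\,t^{-1}e^{b\ell(t)}$. By (4.6),
$$\int_0^\infty g_0(tv)\,d\mathcal N(t)=H(v).\tag{7.1}$$

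For each large $m$, choose $b$ by continuity so that $\mathcal N(\tau_1)-\mathcal N(1/\tau_1)=m$. Then
$$\log m=b\,\ell(\tau_1)+O(\log b).\tag{7.2}$$
Cut $S_1$ into $m$ intervals of $d\mathcal N$-mass one, and let $t_p$ be their midpoints. Since $\ell\ge1-\tau_1/2>0$ on $S_1$, these intervals have length at most $e^{-cb}$. It follows that
$$\sum_pe^{-b\ell(t_p)}\le C\int_{S_1}e^{-b\ell}\,d\mathcal N\lesssim1.\tag{7.3}$$

Choose a finite set of levels $u\in[b-\log b,2b]$ that contains both endpoints. We require that the values $\Lambda(u-b)$ cut $[0,1]$ into pieces of length at most $e^{-b}$. Let $V$ be the set of the corresponding values $v=u^2/(2b)$. Then
$$V\subset[v_0,2b],\qquad v_0:=b/2-\log b,$$
and $H\le b$ on $V$. We shall move the points $t_p$ slightly so that $\sum_ph(t_pv)$ is very close to $H(v)$ on $V$.

### 7.2. Estimates for test functions

For $\mu\in\mathbb R^V$ with $\|\mu\|_1\le1$, put
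$$y(t)=\sum_{v\in V}\mu_vv^{k/2}e^{-tv},\qquad Y_0(t)=\sum_{v\in V}\mu_vg_0(tv),\qquad Y(t)=\sum_{v\in V}\mu_vh(tv).$$
Then $Y_0(\infty)=0$ and
$$Y_0'(t)=-c_0\,\Gamma(k/2)^{-1}\,t^{k/2-1}\,y(t).\tag{7.4}$$
Define
$$K=\max_{t\in S}|y(t)|e^{b\ell(t)},\qquad K^*=\max\big(K,\;2be^{-b\mathcal E}\big).$$

**Lemma 7.1.** *There is $c_1>0$ such that the following hold for large $b$, uniformly in $\mu$.*

*(i) $|Y''(t)|\lesssim K^*e^{-b\ell(t)}$ on $[1/2,2]$.*

*(ii) $\big|\sum_pY(t_p)-\sum_v\mu_vH(v)\big|\le K^*e^{-2c_1b}$.*

*(iii) If $K=K^*$, then $K\lesssim\sum_p|Y'(t_p)|$.*

*Proof.* The function $\phi(z)=e^{v_0z}y(z)$ is analytic and bounded by $2b$ for $\operatorname{Re}z\ge0$. So $\log|\phi|+bU$ is subharmonic off $S$ and bounded above. It is at most $\log K^*+b\mathcal E$ on the imaginary axis. The same bound holds on $S$, because $t/2-\ell(t)=\mathcal E-U(t)$ there. By the maximum principle it holds in the whole half-plane.

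Since $U$ is Lipschitz, Cauchy's estimates on discs of radius $1/b$ now give
$$|y^{(i)}(t)|\le C_iK^*b^{\,i+t}e^{-bW(t)}.\tag{7.5}$$
This holds for $t\ge1/4$, and for all $t>0$ when $i=0$. Integrating (7.4) and using the lower bound on $W'$, we also get
$$|Y_0(t)|\le CK^*b^{\,t}e^{-bW(t)},\qquad t>0.\tag{7.6}$$

By (4.3),
$$(Y-Y_0)(t)=\sum_i(-1)^it^{i+k/2}\int_{1+\theta}^\infty y^{(i)}(tw)\,\lambda_i(w)\,dw.$$
We have $W(tw)\ge\ell(t)+ct(w-1)$ for $w\ge1$. Therefore, for $t\in[1/2,2]$ and $j=0,1,2$,
$$|Y_0^{(j)}(t)|\lesssim K^*e^{-b\ell(t)},\qquad|(Y-Y_0)^{(j)}(t)|\le K^*e^{-b\ell(t)-cb}.\tag{7.7}$$
This proves (i).

For (ii), formula (7.1) gives $\sum_v\mu_vH(v)=\int Y_0\,d\mathcal N$. We change this integral in three steps.

- Outside $S_1$ we have $W-\ell\ge c(t+t^{-1})$. Indeed, $W-\ell$ is positive off $S$ and is at least $(t+t^{-1})/2-1-\mathcal E$. So, by (7.6), restricting the integral to $S_1$ costs at most $K^*e^{-cb}$.
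- By (7.7), replacing $Y_0$ by $Y$ on $S_1$ costs at most $K^*e^{-cb}$.
- The intervals of mass one have length at most $e^{-cb}$. So, by (7.3) and (7.7), replacing $\int_{S_1}Y\,d\mathcal N$ by $\sum_pY(t_p)$ costs at most $K^*e^{-cb}$.

For (iii), let $t_*\in S$ be a point where the maximum defining $K$ is attained. By (7.5), $|y|\ge\frac12Ke^{-b\ell(t_*)}$ on an interval of length $b^{-C}$ around $t_*$. On this interval $|Y'|\ge cKe^{-b\ell(t_*)}$, by (7.4) and (7.7). The interval lies in $S_1$ and contains at least $b^{-C'}e^{b\ell(t_*)}$ of the points $t_p$. Summing over these points proves (iii). ∎

### 7.3. Moving the points

Put $\rho=e^{-c_1b}$, $\varepsilon=e^{-b\mathcal E}$ and $\operatorname{cl}(x)=\max(-1,\min(1,x))$. For $\|\mu\|_1\le1$ define
$$t_p(\mu)=t_p+\rho\,\operatorname{cl}\big(me^bY'(t_p)\big).$$
These points depend continuously on $\mu$ and lie in $[1/2,2]$. Note that $x\operatorname{cl}(Qx)\ge|x|-1/Q$ for $Q>0$. Taylor's formula, (7.3) and Lemma 7.1(i), (ii) give
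$$\sum_{v\in V}\mu_v\Big(\sum_ph\big(t_p(\mu)v\big)-H(v)\Big)\ge\rho\sum_p|Y'(t_p)|-e^{-b}-b^C\rho^2K^*.\tag{7.8}$$
If $K=K^*$, the first term on the right dominates the last one, by Lemma 7.1(iii). Otherwise $K^*=2b\varepsilon$, and the last term is $o(\varepsilon)$. In both cases the right side of (7.8) exceeds $-\varepsilon$ for large $b$.

Define a continuous map $\Psi$ from the unit ball of $\ell^1(V)$ to $\mathbb R^V$ by
$$\Psi(\mu)_v=\sum_ph\big(t_p(\mu)v\big)-H(v)+2\varepsilon\operatorname{cl}\big(2|V|\mu_v\big).$$
If $\|\mu\|_1=1$, then $\sum_v\mu_v\operatorname{cl}(2|V|\mu_v)\ge1/2$. Hence $\langle\mu,\Psi(\mu)\rangle>0$ on the boundary of the ball. The linear homotopy from $\Psi$ to the identity thus has no zeros on the boundary. By Brouwer's degree theory, $\Psi$ vanishes at some $\mu^*$. The points $t_p^*=t_p(\mu^*)$ satisfy
$$\Big|\sum_ph(t_p^*v)-H(v)\Big|\le2\varepsilon,\qquad v\in V.\tag{7.9}$$

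### 7.4. End of the proof

Put $\sigma_p^2=b/t_p^*$. The ratio of the largest to the smallest of these numbers is at most $\tau_1^2+o(1)<R$.

For $v\in V$ we have $\sum_pg(t_p^*v)\le b+1$ by (7.9), and $g(t_p^*v)\lesssim e^{-b/4}$ by (4.1). So the terms with $j\ge4$ in (4.5) have a sum $\lesssim e^{-3b/4}$, which is $o(\varepsilon)$. Hence $|\mathbb P\{M\le u\}-\Lambda(u-b)|\le3\varepsilon$ at all the chosen levels. By monotonicity, the bound $3\varepsilon+e^{-b}$ holds for all real $u$.

By (7.2),
$$\varepsilon_m(\zeta,R)\le m^{-\mathcal E(\tau)/\ell(\tau_1)+o(1)}.$$
Letting $\tau$ and $\tau_1$ increase to $\tau_R$ completes the proof of Theorem 3.2. ∎

## 8. Discussion

1. **Why the critical ratio is 4.** The mixture (7.1) asks for about $e^{b\ell(t)}$ cells of relative length $t$. Proposition 6.1 shows that accuracy beyond $e^{-b\mathcal E(\tau)}$ forces the lengths to reach both ends of $[1/\tau,\tau]$. For $t<1/2$ the mixture asks for less than one cell. The obstruction at $\tau=2$ is therefore that cells come in whole numbers.

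2. **The price of the polynomial rate.** In Section 7, all but a vanishing fraction of the points $t_p^*$ are close to $\tau_1$. By (7.2), the centring constant of $\mathscr Z_n$ exceeds that of the uniform partition by the asymptotic factor $\tau_1/\sqrt{2\tau_1-1}$. This factor is less than $2/\sqrt3<1.16$. It can be made arbitrarily close to 1 while the rate stays polynomial.

3. **Dependent variables.** No centred Gaussian vector in $\mathbb R^m$ gives a rate faster than polynomial. Suppose that its maximum satisfies (4.4) with $\varepsilon=e^{-2}m^{-r}$. Let $\sigma$ be the largest standard deviation, and put $z(x)=(b+x)/\sigma$. For $0\le x\le r\log m$, the probability of exceeding $b+x$ is of order $e^{-x}$. It also lies between $1-\Phi(z(x))$ and $m(1-\Phi(z(x)))$. Since $z$ is affine, comparing its values at $0$, $\frac r2\log m$ and $r\log m$ gives $\sqrt{2r}\le1+\sqrt{1+r}$ in the limit. Thus $r\le8$.

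4. **What remains open.** The optimal exponent for arbitrary covariances lies in $[\gamma^*,8]$, and we do not know its value. Our lower bound covers every basis, but the matching construction uses the regularity condition (2.2). We also have no explicit formula for partitions that attain $\gamma^*$.

## Appendix A. Some proofs

### A.1. Proof of Proposition 3.1

All cell lengths are of order $1/m$. So the supremum norm and total variation of $\varphi_{j,p}$ are $O(\sqrt m)$, and those of $\varphi_{j,p}\varphi_{l,p}$ are $O(m)$. Integration by parts and (2.1) give
$$\Delta^{-1}\mathbb E\varphi_{j,p}(X_\Delta)=\int\varphi_{j,p}\,s+O(\sqrt m\,\Delta),\tag{A.1}$$
$$\Delta^{-1}\mathbb E(\varphi_{j,p}\varphi_{l,p})(X_\Delta)=s(x_{p-1})\mathbf 1\{j=l\}+O(m^{-1}+m\Delta).\tag{A.2}$$
In (A.2) we also used the Lipschitz continuity of $s$.

Let $F_\Delta^{-1}$ be the quantile function of $X_\Delta$, and let $\mathbb U_n$ be the uniform empirical process. We may write
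$$\sqrt T\,(\hat\beta_{j,p}-\mathbb E\hat\beta_{j,p})=\Delta^{-1/2}\int_0^1\varphi_{j,p}\circ F_\Delta^{-1}\,d\mathbb U_n.$$
The Komlós–Major–Tusnády theorem [10] provides, on a suitable probability space, a Brownian motion $\mathbb W$ such that
$$\sup_u|\mathbb U_n(u)-\mathbb W(u)+u\mathbb W(1)|\le Cn^{-1/2}\log n$$
with probability $1-O(1/n)$. With probability $1-O(1/n)$ we also have $|\mathbb W(1)|\le C\sqrt{\log n}$. Integration by parts and (A.1) then yield
$$\sqrt T\,(\hat\beta_{j,p}-\mathbb E\hat\beta_{j,p})=\xi_{j,p}+O(\eta_n\log n),\qquad\xi_{j,p}=\Delta^{-1/2}\int_0^1\varphi_{j,p}\circ F_\Delta^{-1}\,d\mathbb W.$$

The Gaussian vectors $\xi_{\cdot,p}$ are independent, because the cells are disjoint. Their covariance matrices $\Sigma_p$ are given by (A.2). The vectors $Z_{\cdot,p}=\Sigma_p^{-1/2}\xi_{\cdot,p}$ are independent and standard normal. With probability $1-O(1/n)$, they all have length $O(\sqrt{\log n})$. On the intersection of these events, uniformly in $p$ and $x\in I_p$,
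$$\sqrt T\,\frac{\hat s_n(x)-\mathbb E\hat s_n(x)}{\sqrt{s(x)}}=\sum_jZ_{j,p}\varphi_{j,p}(x)+O(\sqrt m\,\eta_n\log n).$$
Hence $\sqrt T\,\mathscr Z_n=M+O(\sqrt m\,\eta_n\log n)$, where $M=\bar\sigma\max_p\delta_p^{-1/2}\zeta_p$.

For a suitable $c>0$ we have $\mathbb P\{M\le c\sqrt m\}\le\mathbb P\{\zeta\le1\}^m$. Above the level $c\sqrt m$, the density of $M$ is at most $Cm^{-1/2}\log m$, by Lemma 4.1(iii). This proves the first claim.

By (A.1), $\mathbb E\hat s_n$ differs from the orthogonal projection of $s$ by $O(m\Delta)$, uniformly on $D$. The Legendre projection with $J\ge1$ is bounded in the supremum norm and reproduces linear functions on each cell. So it approximates $s\in C^2(\overline D)$ within $O(m^{-2})$. Thus $|\mathscr D_n-\mathscr Z_n|\le C(m^{-2}+m\Delta)$, and the second claim follows in the same way. ∎

### A.2. Proof of Example 3.5

Put $b=\frac43\log m$ and $\sigma^2(y)=2(b-\log y)$ for $0<y<e^b$. By (4.6),
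$$\int_0^{e^b}\mathbb P\{\sigma(y)|Z_1|>b+x\}\,dy=e^{-x},\qquad x>-b.$$
The integrand decreases in $y$. So its sum over $y=1,\dots,m$ differs from $e^{-x}$ by at most the integral over $(0,1)\cup(m,e^b)$.

Substitute $t=b/\sigma^2(y)$, so that $y=e^{b\ell(t)}$. The last set becomes $\{t\notin[1/2,2]\}$. For $x\ge-\log b$ the integrand is at most $b^{\,t}e^{-tb/2}$. The difference is therefore at most
$$\int_{t\notin[1/2,2]}\frac b{2t^2}\,b^{\,t}\,e^{-b(t-1)^2/(2t)}\,dt=O(b^2e^{-b/4}).$$
Each summand is at most $b^{1/2}e^{-b/4}$, and their sum is at most $b$. So the terms with $j\ge2$ in (4.5) also contribute $O(b^2e^{-b/4})$. Since $e^{-b/4}=m^{-1/3}$, this proves the claim for $x\ge-\log b$. The remaining $x$ are covered by monotonicity, because $\Lambda(-\log b)=e^{-b}$. ∎

## References

[1] D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *J. Roy. Statist. Soc. B* 36 (1974), 99–102.

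[2] A. Bondarenko, D. Radchenko and M. Viazovska. Optimal asymptotic bounds for spherical designs. *Ann. of Math.* 178 (2013), 443–452.

[3] V. Chernozhukov, D. Chetverikov and K. Kato. Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* 42 (2014), 1787–1818.

[4] J. P. Cohen. The penultimate form of approximation to normal extremes. *Adv. Appl. Probab.* 14 (1982), 324–339.

[5] J. E. Figueroa-López. Sieve-based confidence intervals and bands for Lévy densities. *Bernoulli* 17 (2011), 643–670.

[6] A. A. Gonchar and E. A. Rakhmanov. Equilibrium distributions and degree of rational approximation of analytic functions. *Math. USSR-Sb.* 62 (1989), 305–348.

[7] P. Hall. On the rate of convergence of normal extremes. *J. Appl. Probab.* 16 (1979), 433–439.

[8] P. Hall. On convergence rates of suprema. *Probab. Theory Related Fields* 89 (1991), 447–455.

[9] H. Hotelling. Tubes and spheres in $n$-spaces, and a class of statistical problems. *Amer. J. Math.* 61 (1939), 440–460.

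[10] J. Komlós, P. Major and G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32 (1975), 111–131.

[11] V. Konakov and V. Panov. Sup-norm convergence rates for Lévy density estimation. *Extremes* 19 (2016), 371–403.

[12] V. Konakov and V. Panov. Convergence rates of maximal deviation distribution for projection estimates of Lévy densities. arXiv:1411.4750 (2014). See also [11].

[13] V. Konakov, V. Panov and V. Piterbarg. Extremes of Gaussian non-stationary processes and maximal deviation of projection density estimates. arXiv:2005.11249 (2020).

[14] V. D. Konakov and V. I. Piterbarg. On the convergence rate of maximal deviation distribution for kernel regression estimates. *J. Multivariate Anal.* 15 (1984), 279–294.

[15] H. Rootzén. The rate of convergence of extremes of stationary normal sequences. *Adv. Appl. Probab.* 15 (1983), 54–80.

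[16] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields.* Springer, 1997.

[17] S. Vijaykumar. A scale-free density bound for Gaussian maxima. arXiv:2605.29066 (2026).
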